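# Between the Two Stages of RANSAC+: The Time Needed to Approximate the Dimension in Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The RANSAC+ algorithm of Chen, Ma and Fattahi recovers an $r^\star$-dimensional subspace from noisy, adversarially corrupted samples. Its first stage finds a subspace of dimension $O(r^\star)$ that nearly contains the true one, in polynomial time. Its second stage reaches dimension $r^\star$ in exponential time. We study the cost of the intermediate dimensions $(1+\kappa)r^\star$.

We construct well-conditioned instances of their model for which this task has a low-degree lower bound at degree $(r^\star)^{1-C/\log(1/\kappa)}$, for every sample size and every small positive noise level. We match the bound, up to the constant $C$, with an algorithm for well-conditioned instances that runs in time $\exp((r^\star)^{1-c/\log(1/\kappa)})$. The algorithm uses clean batches that are far too small to span the subspace, and it remains subexponential at every condition number. Finally, we rule out a polynomial-time approximation scheme by a reduction from sparse LPN.

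## 1 Introduction

High-dimensional data often lie near a subspace of much lower dimension. Finding this subspace when part of the data has been corrupted is the problem of *robust subspace recovery* (RSR). We work in the model of Chen, Ma and Fattahi [CMF25].

**Assumption 1 (Contamination).** We draw $n$ independent clean samples from a distribution $\mathcal P$ on $\mathbb R^d$. Adding independent $N(0,\Sigma_\xi)$ noise to each gives the *inliers*. An adversary who sees them replaces up to $\epsilon n$ by arbitrary *outliers*.

**Assumption 2 (Clean samples).** The distribution $\mathcal P$ has mean zero and is absolutely continuous on an unknown subspace $\mathcal S^\star$ of dimension $r^\star$. Its covariance $\Sigma^\star$ has nonzero eigenvalues between $\gamma^\star_{\min}$ and $\gamma^\star_{\max}$. For a constant $t_0\in(0,1]$ and every $v$, it satisfies the *small-ball condition*
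$$\Pr_{x\sim\mathcal P}\left(|\langle v,x\rangle|\ge t_0\sqrt{v^\top\Sigma^\star v}\right)\ge 3/4 .$$

We measure how nearly a subspace $\mathcal V$ contains $\mathcal S^\star$ by $\mathrm{err}(\mathcal V)=\|(I-P_{\mathcal V})P_{\mathcal S^\star}\|$. For small constant $\epsilon$, both stages of RANSAC+ have error
$$O\left(\sqrt{r^\star\|\Sigma_\xi\|/\gamma^\star_{\min}}+\sqrt{\operatorname{tr}(\Sigma_\xi)/\gamma^\star_{\min}}\right).\tag{1}$$
The first returns dimension $O(r^\star)$ in polynomial time, and the second returns dimension $r^\star$ in time $e^{O(r^\star)}$. The exponential cost is thus spent on removing a constant factor, which raises the following question.

*How much time is needed to find a subspace of dimension $(1+\kappa)r^\star$ that nearly contains $\mathcal S^\star$?*

### 1.1 Limitations of the existing techniques

RANSAC [FB81] searches for a clean batch that spans the subspace. Even a batch that spans half of it has $\Omega(r^\star)$ points, so it is clean with exponentially small probability.

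Known lower bounds do not answer the question either. Hardness results for a single hidden direction [Kha95, MW21, BGLR25] have $r^\star=d-1$, where $\mathbb R^d$ itself is an acceptable answer. The small-set expansion reduction of [HM13] and its refinements [BK18, GSSV25] do give a gap in dimension. However, they rely on sparse data points, which violate the small-ball condition.

### 1.2 Summary of contributions

For covariances of bounded condition number, we obtain the following trade-off. Here $\kappa$ is a small constant and $a>0$ is any constant.

| Excess dimension | Upper bound on time | Lower bound on degree |
|---|---|---|
| $Cr^\star$ | polynomial [CMF25] | none |
| $\kappa r^\star$ | $\exp((r^\star)^{1-c/\log(1/\kappa)})$ (Theorem 2) | $(r^\star)^{1-C/\log(1/\kappa)}$ (Theorem 1) |
| at most $(r^\star)^{1-a}$ | $e^{O(r^\star)}$ [CMF25] | $\Omega(r^\star)$ (Theorem 1) |

The degree bounds are unconditional. Reading degree $D$ as time $\exp(\widetilde\Omega(D))$ relies on the low-degree heuristic [Hop18, KWB19], which has counterexamples, including one for RSR with constant $r^\star$ [JV26]. We therefore also prove hardness by a reduction from a standard assumption (Theorem 3).

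### 1.3 Related works

**RSR methods.** RANSAC is analyzed under adversarial outliers in [ML19]. The polynomial-time algorithm of [GSSV25] removes $\gamma d$ dimensions while discarding an $O(\epsilon/\gamma)$ fraction of the points, so it is informative only when $\gamma\gtrsim\epsilon$. Sum-of-squares algorithms [BK21, RY20] need certifiable properties of $\mathcal P$, which Assumption 2 does not supply.

**Estimation from sublinear samples.** The closest precedent for our exponent is due to Kong and Valiant [KV18]. They show that about $d^{1-1/\log(1/\kappa)}$ uncorrupted samples are necessary and sufficient to estimate the unexplained variance of a well-conditioned linear model within $\kappa$. We borrow their two ideas: matching spectral moments, and estimating a polynomial in the covariance from few samples. Their data are linear images of vectors with independent coordinates, and their lower bound is statistical. We assume only the small-ball condition, and our lower bound must hide which samples are clean. Related subsampling appears in the simulation of quantum query algorithms [AA15].

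**Lower-bound constructions.** Our first construction is a form of spectral planting [BKW20], applied to principal angles. The second combines the clause–literal hypergraphs of [Fei02] with the use of local random constraints to spread vectors [GLW08].

### 1.4 Notation

We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, $\|\cdot\|$ for the Euclidean or spectral norm, and $A^\dagger$ for the pseudoinverse. The map $\mathrm{clip}_\theta$ projects a number onto $[-\theta,\theta]$. A complex Gaussian matrix has independent $N(0,1)$ real and imaginary parts. The constants $c,C$ may change from line to line, and auxiliary symbols are local to each section. Running times count operations on real numbers, with eigendecomposition taking polynomial time.

## 2 Main results

The degree-$D$ *advantage* between two distributions is
$$\mathrm{Adv}_D=\sup_{\deg f\le D}\frac{|\mathbb E_{\mathbb P_1}f-\mathbb E_{\mathbb P_0}f|}{\sqrt{\operatorname{Var}_{\mathbb P_0}f}} .$$
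Our first result limits how far the first stage of RANSAC+ can be improved.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C$ such that the following holds for $1/r^\star\le\kappa\le1/C$. Finding $\mathcal V$ with $\dim\mathcal V\le(1+\kappa)r^\star$ and $\mathrm{err}(\mathcal V)\le1/10$ is at least as hard as a testing problem with*
$$\mathrm{Adv}_D=o(1)\quad\text{whenever}\quad D=o\left((r^\star)^{1-C/\log(1/\kappa)}\right).$$
*This holds for every sample size and every sufficiently small positive noise level, even if $r^\star$ is known, $t_0=1/4$ and $\gamma^\star_{\max}\le5\gamma^\star_{\min}$.*

For $\kappa=(r^\star)^{-a}$, the degree bound is linear in $r^\star$. For constant $\kappa$ it is sublinear, and the next theorem shows that the problem does become easier.

**Theorem 2.** *Fix $\kappa\in(0,1/2)$ and $\epsilon\le0.15$. From $n=\Theta(r^\star)$ samples, a deterministic algorithm finds, with overwhelming probability, a subspace with*
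$$\dim\mathcal V\le(1+\kappa)r^\star,\qquad \mathrm{err}(\mathcal V)=O_\kappa\left(\sqrt{\frac{\|\Sigma_\xi\|+\operatorname{tr}(\Sigma_\xi)/n}{\gamma^\star_{\min}}}\right).$$
*It runs in time $\mathrm{poly}(d)\exp((r^\star)^{1-c\kappa})$. If the nonzero eigenvalues of $\Sigma^\star$ lie in a known interval of bounded ratio and the noise is small, the time improves to $\mathrm{poly}(d)\exp((r^\star)^{1-c/\log(1/\kappa)})$.*

This error is smaller than (1) by a factor of order $\sqrt{r^\star}$. If more samples are available and $\epsilon<0.15$, a random subsample of size $\Theta(r^\star)$ suffices. In particular, the faster bound applies to the instances of Theorem 1.

**Theorem 3.** *Assume that sparse LPN over constant prime fields is hard (Section 6). For every $\epsilon>0$ there are constants $\kappa,t_0>0$ such that no polynomial-time algorithm attains both dimension $(1+\kappa)r^\star$ and the error (1). The same holds if (1) is relaxed by any polynomial factor in $d$.*

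## 3 Preliminaries

We use four standard probabilistic facts.

**Lemma 1 ([Wai19, Theorem 6.1]; [Ver18, Chapter 4]).** *A matrix with $n$ independent $N(0,\Sigma)$ columns has norm at most $2\sqrt{n\|\Sigma\|}+\sqrt{\operatorname{tr}\Sigma}$ with probability $1-e^{-n/2}$. For $N\ge h$, the singular values of an $N\times h$ complex Gaussian matrix lie in $\sqrt{2N}(1\pm C\sqrt{h/N})$ with probability $1-2e^{-h}$.*

**Lemma 2 (VC inequality; [Ver18, Chapter 8]).** *Take $n\ge Cr/t^2$ i.i.d. points in $\mathbb R^r$. With probability $1-2e^{-cnt^2}$, every set $\{x:|\langle v,x\rangle|\ge a\}$ has empirical measure within $t$ of its probability.*

**Lemma 3 ([CSV17, Proposition B.1]).** *Let $w_1,\dots,w_n\in\mathbb R^r$ be i.i.d., with $\mathbb Ew_iw_i^\top=I$ and $n\ge r$. With probability $1-e^{-cn}$, some set of at least $0.95n$ indices satisfies $\frac1n\sum w_iw_i^\top\preceq C_1I$, where $C_1\ge1$ is universal.*

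**Lemma 4 (Garnaev–Gluskin bound; [FR13, Chapters 6, 9 and 10]).** *Let $H$ be a uniformly random $a\times b$ sign matrix, with $a\le b$. With probability $1-2e^{-ca}$, every $f\in\ker H$ satisfies $\|f\|\le C\sqrt{\log(eb/a)/a}\,\|f\|_1$.*

We also need harmonic analysis on the Grassmannian of $h$-dimensional subspaces of $\mathbb C^N$, where $N\ge2h$. Let $x(L,L')\in[0,1]^h$ list the squared cosines of the principal angles between $L$ and $L'$. Put $\nu=N-2h$. Let $p_0,p_1,\dots$ be the orthonormal polynomials of the probability measure $w\propto(1-u)^\nu du$ on $[0,1]$. For a partition $\lambda$ with at most $h$ parts, define the symmetric polynomials
$$J_\lambda(x)=\frac{\det[p_{\lambda_i+h-i}(x_j)]_{i,j\le h}}{\det[p_{h-i}(x_j)]_{i,j\le h}},\qquad \phi_\lambda=\frac{J_\lambda}{J_\lambda(1,\dots,1)} .$$

**Lemma 5 ([BK58, JC74]; see also [Roy08, Sections 3–5]).** *The $L^2$ space of the Grassmannian is the orthogonal sum of irreducible $U(N)$-modules $H_\lambda$ with highest weights $(\lambda_1,\dots,\lambda_h,0,\dots,0,-\lambda_h,\dots,-\lambda_1)$. Moreover:*

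1. *Polynomials of degree at most $D$ in $P_L$ lie in $\bigoplus_{|\lambda|\le D}H_\lambda$.*
2. *The reproducing kernel of $H_\lambda$ is $(\dim H_\lambda)\,\phi_\lambda(x(L,L'))$, and $J_\lambda(1,\dots,1)^2=\dim H_\lambda$.*
3. *If $f\in H_\lambda$ and $L$ is uniform subject to $x(L,L_0)=x$, then $\mathbb Ef(L)=\phi_\lambda(x)f(L_0)$.*

## 4 Proposed Construction

Let $N=Qh$, where $Q\ge2/\epsilon$ is a sufficiently large integer constant. In this section, constants depend only on $Q$, and $h$ is large. The null distribution $\mathbb P_0$ is that of a complex Gaussian matrix $X\in\mathbb C^{N\times h}$. The planted distribution $\mathbb P_1$ has an integer parameter $m$ and is sampled as follows.

1. Choose a uniform set $O\subset[N]$ of size $h$. Independently, choose $x\in[0,1]^h$ as in Proposition 2 below. It has $k$ coordinates equal to $1$.
2. Choose $L$ uniformly subject to $x(L,\mathbb C^O)=x$.
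3. Output $X=U(G^*G)^{1/2}$, where $U$ is a uniform orthonormal basis of $L$ and $G\sim\mathbb P_0$ is independent.

If $L$ were uniform, the last step would produce $\mathbb P_0$. Under $\mathbb P_1$ we have $\dim(L\cap\mathbb C^O)=k$, so the rows outside $O$ span only $h-k$ dimensions. The remaining angles are chosen to conceal this from the first $m$ moments.

The following is the formal version of Theorem 1.

**Theorem 4.** *There are constants $A\ge2$ and $C$ such that the following hold whenever $m\ge4$ and $k=\lfloor A^{-m}h\rfloor\ge1$.*

*(a) For $D\le h/2$,*
$$\mathrm{Adv}_D^2\le\sum_{j=1}^D\left(\frac{CD}{h^{1-4/(m+1)}}\right)^{j/2}.$$

*(b) Fix $0<\sigma\le10^{-3}$ and $n\ge h$. Consider RSR with $n$ samples, $d=2h$, $r^\star=2(h-k)$, $t_0=1/4$, $\|\Sigma_\xi\|=\sigma^2$, and nonzero eigenvalues of $\Sigma^\star$ in $[0.3,1.3]$. Suppose an algorithm returns a proper subspace with error at most $1/10$, with probability $2/3$. Then one call to it and $\mathrm{poly}(n,h)$ further work give a test that accepts with probability at least $2/3-o(1)$ under $\mathbb P_1$ and $o(1)$ under $\mathbb P_0$.*

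We first bound $J_\lambda(x)$ in terms of the power sums of $x$. We then apply the bound twice: to the planted angles, and to the angles between two random coordinate subspaces.

### 4.1 Step 1: Power sums control the spherical functions

The Jacobi recurrence is $up_i=a_{i+1}p_{i+1}+b_ip_i+a_ip_{i-1}$, where
$$a_i=\frac{i(i+\nu)}{(2i+\nu)\sqrt{(2i+\nu)^2-1}},\qquad b_i=\frac12-\frac{\nu^2}{2(2i+\nu)(2i+\nu+2)}.$$
The zeros $\zeta_1,\dots,\zeta_h$ of $p_h$ are the eigenvalues of the associated tridiagonal matrix $\mathsf T$, indexed by $0,\dots,h-1$. Its trace telescopes. Also $a_i\le i/\nu$ and $b_i\le(2i+1)/\nu$. Together with Gershgorin's theorem, this gives
$$\sum_i\zeta_i=h^2/N,\qquad 0\le\zeta_i\le1/2.\tag{2}$$

The ratios $R_i=a_ip_i(z)/p_{i-1}(z)$ satisfy $R_1=z-b_0$ and $R_{i+1}=z-b_i-a_i^2/R_i$. Since $a_i,b_i\in[0,1]$, induction gives $2\le|R_i|\le2|z|$ for complex $|z|\ge4$. Also $a_i\ge1/(4Q)$ for $i\ge h/2$. Hence, for $|z|\ge4$,
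$$\left|\frac{p_i(z)}{p_{i-1}(z)}\right|\ge1\quad(i\ge1),\qquad \left|\frac{p_i(z)}{p_{i-1}(z)}\right|\le8Q|z|\quad(i\ge h/2).\tag{3}$$

For $x\in[0,1]^h$ and $\rho\ge4$, define
$$E_x(\rho)=\sum_{l\ge1}\frac{\left|\sum_ix_i^l-\sum_i\zeta_i^l\right|}{l\rho^l}.$$
Write $(\alpha_1,\dots,\alpha_s\mid\beta_1,\dots,\beta_s)$ for the Frobenius coordinates of $\lambda$, that is, the arm and leg lengths of its diagonal cells. Then $|\lambda|=\sum_i(\alpha_i+\beta_i+1)\ge s^2$, and so $s!\le2^{|\lambda|}$.

**Proposition 1.** *For every $x\in[0,1]^h$ there are numbers $B_{ab}$ such that $J_\lambda(x)=\pm\det[B_{\alpha_i\beta_j}]_{i,j\le s}$. For $a\ge0$, $0\le b<h/2$ and every $\rho\ge4$,*
$$|B_{ab}|\le e^{2E_x(\rho)}(C\rho)^{a+b+1}.$$

*Proof.* Let $F(z)=\prod_i(z-x_i)$. Define $B_{ab}$ by polynomial division:
$$p_{h+a}=S_aF+\sum_{b=0}^{h-1}B_{ab}\,p_{h-1-b}.$$
The degrees $\lambda_i+h-i$ consist of the numbers $h+\alpha_i$ and all of $0,\dots,h-1$ except the numbers $h-1-\beta_j$. For distinct $x_i$, replace each $p_{h+\alpha_i}$ in the numerator of $J_\lambda$ by its remainder. The ratio becomes the determinant of the coefficient matrix in the basis $p_0,\dots,p_{h-1}$. Expanding along its unit rows gives the identity, and continuity covers repeated $x_i$.

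Let $\ell$ be the leading coefficient of $p_h$, and write $E=E_x(\rho)$. Expanding $\log(\ell F/p_h)$ in powers of $1/z$ gives
$$e^{-E}\le|\ell F(z)/p_h(z)|\le e^E\qquad(|z|\ge\rho).$$
The quotient $S_a$ is the polynomial part of $p_{h+a}/F$. Thus, for $|z|=\rho$, (3) gives
$$|S_a(z)|=\left|\frac1{2\pi\mathrm i}\oint_{|u|=2\rho}\frac{p_{h+a}(u)\,du}{F(u)(u-z)}\right|\le2\ell e^E(16Q\rho)^a.$$
Put $q_i(z)=\int p_i(u)(z-u)^{-1}dw(u)$. By orthogonality, $p_i(z)q_i(z)=\int p_i(u)^2(z-u)^{-1}dw(u)$, which has modulus at most $1/(\rho-1)$. Therefore, for $|z|=\rho$,
$$|F(z)q_{h-1-b}(z)|\le\frac{e^E(8Q\rho)^{b+1}}{\ell(\rho-1)}.$$
Finally, orthogonality and Cauchy's formula give
$$B_{ab}=-\int S_aF\,p_{h-1-b}\,dw=-\frac1{2\pi\mathrm i}\oint_{|z|=\rho}S_aF\,q_{h-1-b}\,dz.$$
Multiplying the two bounds completes the proof. ∎

### 4.2 Step 2: Many zero angles can be hidden from $m$ moments

**Proposition 2.** *There is a constant $A\ge2$ such that, if $k=\lfloor A^{-m}h\rfloor\ge1$, there is a random vector $x$ with $k$ coordinates equal to $1$ and the others in $[0,2/3]$, which always satisfies*
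$$|J_\lambda(x)|\le\left(Ch^{1/(m+1)}\right)^{|\lambda|}\qquad(|\lambda|\le h/2).$$

*Proof.* Note that $m\le\log_2h\le h/8$. Let $\mu$ be the uniform probability measure on the $\zeta_i$. We claim that every polynomial $g$ of degree at most $m$ satisfies
$$\max_{[0,1]}|g|\le C^m\|g\|_{L^2(\mu)}.\tag{4}$$
For $h/2\le i<7h/8$, the product $gp_i$ is a combination of $p_{i-m},\dots,p_{i+m}$, with coefficient vector $g(\mathsf T)e_i$. Dividing by $p_i(z)$ and using (3) gives
$$|g(z)|\le\sqrt{2m+1}\,(32Q)^m\|g(\mathsf T)e_i\|\qquad(|z|=4).$$
Now average the squares over these $i$, and use $\sum_{i<h}\|g(\mathsf T)e_i\|^2=h\|g\|_{L^2(\mu)}^2$. The maximum principle gives (4).

Let $R$ be the polynomial of degree at most $m$ with $\int gR\,d\mu=g(1)$ for all such $g$. By (4), $\|R\|_{L^2(\mu)}\le C^m$, and then $\max_{[0,1]}|R|\le A^m$ for $A=C^2$. Hence $\mu'=(h-kR)\mu$ is a nonnegative measure of mass $h-k$ on $[0,1/2]$. It satisfies
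$$k+\int u^l\,d\mu'=\sum_i\zeta_i^l\qquad(l\le m).$$

Split $\mu'$ from left to right into $h-k$ unit masses, and replace each by a point of its support. By monotonicity, each moment changes by at most $1$. Add to each point an independent uniform number from $[0,1/h]$, which changes each moment by at most $2$ more. Append $k$ ones to obtain $x$.

The first $m$ power sums of $x$ and $\zeta$ differ by at most $3$, and the others by at most $h$. Thus $E_x(4h^{1/(m+1)})\le2$. Apply Proposition 1 and expand the determinant, using $s!\le2^{|\lambda|}$. ∎

The random perturbation is not needed for the bound. It prevents $\sum_{i\in O}(P_L)_{ii}$ from being known exactly, which would expose $O$ to lattice algorithms for subset sum.

### 4.3 Step 3: Averaging over the outlier set suppresses each harmonic

**Proposition 3.** *Let $O,O'$ be independent uniform $h$-subsets of $[N]$, and let $x'=x(\mathbb C^O,\mathbb C^{O'})$. If $1\le j=|\lambda|\le h/2$, then*
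$$\mathbb E|\phi_\lambda(x')|\le(Cj/h)^{j/2}.$$

*Proof.* The vector $x'$ has $|O\cap O'|$ ones and is otherwise zero. Put $\Delta=|O\cap O'|-h^2/N$ and $W=|\Delta|+4\sqrt{hj}$. By (2),
$$E_{x'}(\rho)\le|\Delta|/\rho+h/\rho^2.$$
Every entry $B_{ab}$ of the determinant has $t=a+b+1\le j$. For this entry take $\rho=W/t\ge4$. Then $E_{x'}(\rho)\le2t$, so $|B_{ab}|\le(CW/t)^t$.

Let $t_i=\alpha_i+\beta_i+1$ and $\Pi=\prod_it_i^{t_i}$. For $u,v>0$ we have $(u+v)^{u+v}\ge u^uv^v\ge((u+v)/2)^{u+v}$. Apply this to the numbers $\alpha_i+\frac12$ and $\beta_i+\frac12$. For every permutation $\pi$, we get
$$\prod_i(\alpha_i+\beta_{\pi(i)}+1)^{\alpha_i+\beta_{\pi(i)}+1}\ge2^{-j}\Pi.$$
Expanding the determinant gives $|J_\lambda(x')|\le(CW)^j/\Pi$.

Every factor in Weyl's formula for $\dim H_\lambda$ is at least $1$. Keep only the pairs of indices that lie within the first $h$ positions or within the last $h$. The hook-content formula then gives
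$$\sqrt{\dim H_\lambda}\ge\prod_{\square\in\lambda}\frac{h+\mathrm{content}(\square)}{\mathrm{hook}(\square)}\ge\frac{(h/2)^j}{\Pi}.$$
The last step holds because the $i$-th diagonal hook has $t_i$ cells, each of hook length at most $t_i$.

By Lemma 5, $|\phi_\lambda(x')|\le(CW/h)^j$. Since $\Delta$ is a centered hypergeometric variable, $\Pr(|\Delta|\ge t)\le2e^{-2t^2/h}$. Hence $\mathbb EW^j\le(Chj)^{j/2}$. ∎

### 4.4 Proof of Theorem 4

*Part (a).* Let $f$ have degree at most $D$ in the real and imaginary parts of $X$, with $\mathbb E_{\mathbb P_0}f=0$. The conditional law of $X$ given $L$ is the same under both distributions. Thus $\bar f(L)=\mathbb E[f(X)\mid L]$ has the same two means as $f$, and no larger variance.

The function $\bar f$ is a polynomial of degree at most $D$ in $U,\bar U$ that is invariant under right multiplication by unitaries. By the first fundamental theorem of invariant theory, it is a polynomial of degree at most $D$ in $UU^*=P_L$. So $\bar f=\sum_{1\le|\lambda|\le D}f_\lambda$ with $f_\lambda\in H_\lambda$.

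Parts 3 and 2 of Lemma 5 give, respectively,
$$\mathbb E_{\mathbb P_1}f_\lambda=\mathbb E\phi_\lambda(x)\cdot\mathbb Ef_\lambda(\mathbb C^O),\qquad |\mathbb Ef_\lambda(\mathbb C^O)|^2\le\|f_\lambda\|^2(\dim H_\lambda)\,\mathbb E\phi_\lambda(x').$$
There are at most $2^j$ partitions of $j$. By Cauchy–Schwarz and Propositions 2 and 3,
$$\mathrm{Adv}_D^2\le\sum_{1\le|\lambda|\le D}(\mathbb EJ_\lambda(x))^2\,\mathbb E\phi_\lambda(x')\le\sum_{j=1}^D2^j\left(Ch^{1/(m+1)}\right)^{2j}\left(\frac{Cj}h\right)^{j/2}.$$
This proves (a).

*Part (b).* View the rows $u_1,\dots,u_N$ of $X$ as vectors in $\mathbb C^h=\mathbb R^d$. Generate $n$ independent samples
$$e^{\mathrm i\theta}u_j+\sigma g,$$
where $j\in[N]$ and $\theta\in[0,2\pi)$ are uniform and $g\sim N(0,I_d)$.

We check that these form a valid instance under $\mathbb P_1$, with probability $1-o(1)$. Let $\mathcal S^\star$ be the complex span of the rows outside $O$, which has real dimension $2(h-k)$. At most $\epsilon n$ samples have $j\in O$, and we regard them as outliers. Each other sample is the sum of the clean point $e^{\mathrm i\theta}u_j+\sigma P_{\mathcal S^\star}g$ and the independent Gaussian noise $\sigma(I-P_{\mathcal S^\star})g$. The clean law is centered and absolutely continuous on $\mathcal S^\star$.

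The nonzero eigenvalues of $U_{O^c}^*U_{O^c}$ are the nonzero numbers $1-x_i$, which lie in $[1/3,1]$. By Lemma 1, the eigenvalues of $G^*G/(2N)$ lie in $[0.9,1.1]$. Hence the nonzero eigenvalues of $\Sigma^\star$ lie in $[0.3,1.3]$.

For the small-ball condition, first omit the term $\sigma P_{\mathcal S^\star}g$. A linear functional of the clean point has the form $\operatorname{Re}(e^{\mathrm i\theta}f_j)$, where $f$ lies in the column space of $X_{O^c}$. By unitary invariance, this space is distributed as the column space of an $(N-h)\times(h-k)$ complex Gaussian matrix $G'$.

We have $\Pr(|N(0,1)|\ge0.28)>0.779$. By Lemmas 1 and 2, simultaneously for all $f=G'v$ with $\|v\|=1$, the functional has variance at most $1.01$, and has modulus at least $0.28$ with probability at least $0.77$. The omitted Gaussian term has relative standard deviation below $0.002$. So the small-ball condition holds with $t_0=1/4$.

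Now run the algorithm within its time bound, and reject unless it returns a proper subspace $\mathcal V$. Choose a unit vector $v\perp\mathcal V$. Accept if fewer than $N/2$ rows have $|\langle v,u_j\rangle|\ge1/2$, using the real inner product.

Under $\mathbb P_1$, a successful run gives $\|P_{\mathcal S^\star}v\|\le1/10$. Then
$$\sum_{j\notin O}\langle v,u_j\rangle^2\le\|X\|^2/100\le0.022N,$$
so at most $0.088N+h<N/2$ rows are counted. Under $\mathbb P_0$, Lemma 2 shows that with probability $1-o(1)$ every unit $v$ counts at least $0.6N$ rows. ∎

To deduce Theorem 1, take $m=\lfloor\log(1/(2\kappa))/\log A\rfloor$. Then $k\ge\kappa h$, so $(1+\kappa)r^\star<d$. Also $r^\star=\Theta(h)$ and $4/(m+1)\le C/\log(1/\kappa)$.

## 5 Proposed Algorithm

Suppose we knew the inliers. Gradient descent on their sum of squares would shrink the part of a vector that lies in their span and preserve the rest. A few steps would therefore reveal the distance of each sample from that span.

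We replace each gradient by an estimate from a batch of sublinear size. The resulting error vector can be long, but clipping keeps its inner product with every sample small. The small-ball condition ensures that clipping slows the descent by only a constant factor.

Let $\sigma^2=\|\Sigma_\xi\|+\operatorname{tr}(\Sigma_\xi)/n$. As in [CMF25], the noise level is known. With $C_2$ a large constant depending only on $t_0$, there are two settings.

- **General:** $m=\lceil C_2/\kappa\rceil$, $\mu=1/m$ and $\Gamma=\infty$.
- **Well-conditioned:** we are given $\Gamma,\chi$ with $\gamma^\star_{\max}\le\Gamma\le\chi\gamma^\star_{\min}$, and set $m=\lceil C_2\chi\log(1/\kappa)\rceil$ and $\mu=0$.

In both settings, put
$$\eta=\frac{\kappa}{400m},\quad \tau=\frac{9\sigma^2}{\eta^2},\quad \Lambda=C_1\Gamma+\tau,\quad p=n^{-1/(4m)},\quad \theta_t=\frac4{\sqrt n}\left(\frac{\log n}p\right)^t.$$
For $T\subseteq[n]$, let $C_T=\frac1n\sum_{i\in T}x_ix_i^\top$. Let $\mathcal V_T$ be the span of its eigenvectors with eigenvalue above $\tau$.

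> **Algorithm 1: Filtering with small batches**
>
> **Require:** $T\subseteq[n]$ and batches $R_0,\dots,R_{m-1}\subseteq T$.
>
> 1. Set $M=\frac12(C_T^\dagger P_{\mathcal V_T}+\Lambda^{-1}I)^{1/2}$ and $y_i=Mx_i/\sqrt n$.
> 2. For each $i\in T$, start from $\hat z_0=(1-\mu m)y_i$ and compute, for $t<m$,
> $$\hat z_{t+1}=\hat z_t+\mu y_i-\frac1p\sum_{j\in R_t}\mathrm{clip}_{\theta_t}(\langle y_j,\hat z_t\rangle)\,y_j.$$
> 3. Set $s_i=\langle y_i,\hat z_m\rangle$ if $\mu=0$, and $s_i=\frac1m\sum_{t=1}^m\langle y_i,\hat z_t\rangle$ otherwise.
> 4. Return $\{i\in T:\|y_i\|\le1\text{ and }s_i\le\kappa/40\}$.

> **Algorithm 2: Search over batches**
>
> 1. Start with the family $\mathcal T=\{[n]\}$.
> 2. Repeat $\lceil1/\kappa\rceil$ times: for every $T$ currently in $\mathcal T$ and all batches of size at most $2pn$, add the output of Algorithm 1 to $\mathcal T$.
> 3. Among $T\in\mathcal T$ with $|T|\ge0.8n$, return a subspace $\mathcal V_T$ of least dimension.

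The following is the formal version of Theorem 2. That theorem follows by taking $n=\Theta(r^\star)$ and rescaling $\kappa$.

**Theorem 5.** *Fix $\kappa\in(0,1/2)$, $t_0$ and $\chi$. Let $\epsilon\le0.15$, and let $n\ge C_0r^\star$ be sufficiently large, where $C_0$ is universal. In the well-conditioned setting, assume also that $\tau\le\gamma^\star_{\min}$. Algorithm 2 runs in time $\mathrm{poly}(d)\exp(n^{1-1/(5m)})$. With probability $1-Ce^{-cn}$, its output satisfies*
$$\dim\mathcal V\le r^\star+\kappa n,\qquad \mathrm{err}(\mathcal V)\le\frac{Cm\sigma}{\kappa t_0\sqrt{\gamma^\star_{\min}}}.$$

We first record deterministic properties of the inliers. We then show that small batches simulate the descent, and that the resulting scores remove many outliers and no regular inliers.

### 5.1 Step 1: Most inliers form a regular set

Write each inlier as $x_i=\bar x_i+\xi_i$, with $\bar x_i$ clean. Apply Lemmas 1–3 before the adversary acts, and then discard the replaced indices. With probability $1-Ce^{-cn}$, this gives a set $\mathcal I$ of at least $0.8n$ inliers such that, for every $v$,
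$$\frac1n\sum_{i\in\mathcal I}\langle v,\bar x_i\rangle^2\le C_1v^\top\Sigma^\star v,\qquad \frac1n\sum_{i\in\mathcal I}\langle v,\xi_i\rangle^2\le9\sigma^2\|v\|^2.\tag{5}$$
For every $v$, at least $0.7n$ clean samples satisfy the small-ball inequality, and at least $n/2$ of them lie in $\mathcal I$. Consequently,
$$\frac1n\sum_{i\in\mathcal J}\langle v,\bar x_i\rangle^2\ge\frac{t_0^2}4v^\top\Sigma^\star v\qquad\text{if }\mathcal J\subseteq\mathcal I,\ |\mathcal I\setminus\mathcal J|\le n/4.\tag{6}$$
We condition on these events from now on.

Fix $T\supseteq\mathcal I$. Let $Y$ and $\bar Y$ have columns $y_i$ and $M\bar x_i/\sqrt n$, for $i\in\mathcal I$. Since $C_{\mathcal I}\preceq C_T$ and $\|C_{\mathcal I}\|\le2\Lambda$, we have $\|Y\|^2\le3/4$. By (5) and the choice of $\tau$, we have $\|Y-\bar Y\|\le\eta$, and so $\|\bar Y\|\le1$.

The space $K=\ker\bar Y^\top$ has codimension at most $r^\star$. Call a diagonal matrix $\Omega$ indexed by $\mathcal I$ *admissible* if its diagonal entries lie in $[0,1]$ and at most $n/4$ of them differ from $1$. By (5) and (6), such a matrix satisfies
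$$c_1\bar Y\bar Y^\top\preceq\bar Y\Omega\bar Y^\top\preceq I,\qquad c_1=t_0^2/(4C_1).\tag{7}$$

### 5.2 Step 2: Small batches simulate the descent

**Proposition 4.** *There are batches $R_t\subseteq\mathcal I$ of size at most $2pn$ with the following property. For every $i\in T$ with $\|y_i\|\le1$, there are admissible matrices $\Omega_t$ such that the sequence*
$$z_0=\hat z_0,\qquad z_{t+1}=(I-Y\Omega_tY^\top)z_t+\mu y_i$$
*satisfies $\|z_t\|\le1$ and $|\langle y_i,\hat z_t-z_t\rangle|\le\theta_m$ for all $t\le m$.*

*Proof.* Include each index of $\mathcal I$ in each batch independently with probability $p$. The size bounds hold with probability $1-o(1)$. Let $D_t$ be diagonal with entries $\mathbf 1_{\{j\in R_t\}}/p$. For a given $i$, put $u_t=\mathrm{clip}_{\theta_t}(Y^\top\hat z_t)$, clipping each coordinate. Define
$$e_0=0,\qquad e_{t+1}=(I-YY^\top)e_t-Y(D_t-I)u_t,\qquad z_t=\hat z_t-e_t.$$
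Subtracting the two recursions gives
$$z_{t+1}=z_t+\mu y_i-Y(u_t-Y^\top e_t).\tag{8}$$

For a fixed vector $v$ with $\|v\|\le1$,
$$\langle v,e_t\rangle=-\sum_{l<t}\left\langle Y^\top(I-YY^\top)^{t-1-l}v,\ (D_l-I)u_l\right\rangle.$$
The first vector in each inner product is deterministic and has norm at most $1$. The vector $u_l$ is determined by the earlier batches and has entries bounded by $\theta_l$. By Hoeffding's inequality, the $l$-th term exceeds $\theta_l\log n/(4p)=\theta_{l+1}/4$ in modulus with probability at most $2e^{-(\log n)^2/8}$.

A union bound now gives batches for which $|\langle v,e_t\rangle|\le\theta_t/2$ for all $i$, all $t\le m$, and all $v=y_j$ of norm at most $1$. In particular, the last inequality of the proposition holds.

For these batches, the $j$-th coordinate of $u_t-Y^\top e_t$ is the projection of $\langle y_j,z_t\rangle$ onto the interval $[-\theta_t,\theta_t]-\langle y_j,e_t\rangle$. This interval contains $[-\theta_t/2,\theta_t/2]$. So the coordinate equals $\omega_j\langle y_j,z_t\rangle$, where $\omega_j\in[0,1]$, and $\omega_j=1$ if $|\langle y_j,z_t\rangle|\le\theta_t/2$. Thus (8) has the required form with $\Omega_t=\operatorname{diag}(\omega_j)$.

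Each $I-Y\Omega_tY^\top$ is a contraction, so $\|z_t\|\le1-\mu(m-t)\le1$. Hence at most $4/\theta_t^2\le n/4$ coordinates of $Y^\top z_t$ exceed $\theta_t/2$ in modulus, and $\Omega_t$ is admissible. ∎

### 5.3 Step 3: Excess dimension forces progress

**Proposition 5.** *With the batches of Proposition 4, Algorithm 1 keeps all of $\mathcal I$. If $\dim\mathcal V_T>r^\star+\kappa n$, it removes at least $0.6\kappa n$ indices.*

*Proof.* Fix $i\in T$ with $\|y_i\|\le1$. Every index of $\mathcal I$ is of this kind. Define $\bar z_t$ by the recursion of Proposition 4, with the same $\Omega_t$ but with $\bar Y$ in place of $Y$. Let $\bar s_i$ be the score computed from $\bar z_t$. The two recursions differ by at most $2\eta$ per step, and $\theta_m=4n^{-1/4}(\log n)^m\to0$. Hence
$$|s_i-\bar s_i|\le2m\eta+\theta_m\le\kappa/100.\tag{9}$$
In both settings, $P_K\bar z_m=P_Ky_i$. Also, by (7),
$$\|(I-\bar Y\Omega_t\bar Y^\top)z\|^2\le\|z\|^2-c_1\|\bar Y^\top z\|^2.\tag{10}$$

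*Well-conditioned setting.* Since $M^2\succeq I/(4\Lambda)$, the nonzero eigenvalues of $M\Sigma^\star M$ are at least $\gamma^\star_{\min}/(4\Lambda)\ge c/\chi$. By (6), $\|\bar Y^\top z\|^2\ge(ct_0^2/\chi)\|z\|^2$ on $K^\perp$. Thus (10) contracts the component in $K^\perp$ geometrically. For $C_2$ large,
$$\left|\bar s_i-\|P_Ky_i\|^2\right|\le\kappa/200.$$
For $i\in\mathcal I$, we have $\|P_Ky_i\|\le\eta$.

*General setting.* Here $\bar z_0=0$. Combine (10) with $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and sum over $t$. This gives
$$\|\bar z_m\|^2+c_1\sum_{t<m}\|\bar Y^\top\bar z_t\|^2\le2\bar s_i.$$
In particular, $\bar s_i\ge\frac12\|P_Ky_i\|^2$. For $i\in\mathcal I$, we have $\langle y_i,\bar z_t\rangle\le\|\bar Y^\top\bar z_t\|+\eta$. By Cauchy–Schwarz,
$$\bar s_i\le\eta+\frac1m+\sqrt{\frac{2\bar s_i}{c_1m}},\qquad\text{and so}\qquad\bar s_i\le2\eta+\frac4{c_1m}\le\frac\kappa{100}.$$

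In either setting, (9) shows that all of $\mathcal I$ is kept, and that every kept index has $\|P_Ky_i\|^2\le\kappa/10$.

Let $F$ be the removed set, and put $K'=K\cap\mathcal V_T\cap\{y_i:i\in F\}^\perp$. If $\dim\mathcal V_T>r^\star+\kappa n$, then $\dim K'\ge\kappa n-|F|$. Since $\sum_{i\in T}y_iy_i^\top=MC_TM\succeq\frac14P_{\mathcal V_T}$,
$$\frac{\kappa n-|F|}4\le\sum_{i\in T\setminus F}\|P_{K'}y_i\|^2\le\frac{\kappa n}{10}.$$
Therefore $|F|\ge0.6\kappa n$. ∎

### 5.4 Proof of Theorem 5

Start from $T=[n]$ and repeatedly use the batches of Proposition 4. At most $0.2n$ indices lie outside $\mathcal I$. By Proposition 5, within $\lceil1/\kappa\rceil$ rounds we reach $T\supseteq\mathcal I$ with $\dim\mathcal V_T\le r^\star+\kappa n$. Algorithm 2 tries all batches, so its output has at most this dimension.

The error bound holds for every $T$ with $|T|\ge0.8n$, however it was obtained. Indeed, a unit vector $v\perp\mathcal V_T$ has $v^\top C_Tv\le\tau$. Applying (5) and (6) with $\mathcal J=\mathcal I\cap T$ gives
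$$\frac{t_0}2\sqrt{\gamma^\star_{\min}}\,\|P_{\mathcal S^\star}v\|\le\sqrt\tau+3\sigma.$$
Finally, Algorithm 1 is called $\exp(O(\kappa^{-1}mpn\log n))$ times, which gives the running time. ∎

## 6 Reduction from Sparse LPN

Fix a prime $q$ and $\delta\in(0,1/2)$. An instance of *sparse LPN* consists of $M=\lceil N^{1+\delta}\rceil$ independent equations over $\mathbb F_q$ in $N$ variables. Each has three distinct uniform variables and uniform nonzero coefficients. In the null case, the right-hand sides are uniform. In the planted case, each is computed from a uniform secret $s\in\mathbb F_q^N$ with probability $1/2$, and is uniform otherwise.

The assumption is that no polynomial-time algorithm distinguishes the two cases with constant advantage. It goes back to [Fei02, Ale03]; see [DIJL23] for larger fields. The following is the formal version of Theorem 3.

**Theorem 6.** *Let $q\ge C\epsilon^{-3}$ be prime, and let $\kappa=1/(6q^2)$. For every $\delta$ there is $t_0=t_0(q,\delta)>0$ with the following property. Suppose an RSR algorithm returns, with probability $2/3$, a subspace of dimension at most $(1+\kappa)r^\star$ with error at most $\mathrm{poly}(d)\sqrt{\|\Sigma_\xi\|/\gamma^\star_{\min}}$. Then one call with $d=\Theta(N^{1+\delta})$, together with polynomial work per sample, solves sparse LPN with advantage $2/3-o(1)$.*

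Form a hypergraph on $[N]\times\mathbb F_q$. Each equation contributes $q^2$ edges, one for each satisfying assignment of its three variables. Let $E$ be the multiset of edges, and let $E(u)$ be the edges at the vertex $u$. Put $O=\{(i,s_i):i\in[N]\}$ in the planted case and $O=\emptyset$ in the null case.

Let $\Delta=M/N$. At each vertex $u$, impose $\lfloor\Delta/6\rfloor$ homogeneous linear constraints with random sign coefficients on the coordinates in $E(u)$. Let $\mathcal L\subseteq\mathbb R^E$ be the solution space.

With probability $1-o(1)$, every $|E(u)|$ lies in $[2q\Delta,4q\Delta]$ and Lemma 4 holds at every vertex. Split the $\ell_1$ norm in that lemma over a set $B$ and its complement, and apply Cauchy–Schwarz. For $\beta=c/\log q$, this gives
$$\|f_{E(u)}\|^2\le C_q\|f_{E(u)\setminus B}\|^2\qquad(f\in\mathcal L,\ |B|\le\beta\Delta).\tag{11}$$

### 6.1 Step 1: Mass outside the planted set is spread out

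For a vertex set $F$ disjoint from $O$, put $\mathcal E_f(F)=\sum_{e\not\subseteq F\cup O}f_e^2$.

**Proposition 6.** *In both cases, with probability $1-o(1)$, every $f\in\mathcal L$ and every such $F$ with $|F|\le q^{1/3}N$ satisfy*
$$\mathcal E_f(\emptyset)\le C_{q,\delta}\,\mathcal E_f(F).$$

*Proof.* Let $F'$ consist of the vertices of $F$ that lie in more than $\beta\Delta$ edges contained in $F\cup O$. We first show that $|F'|\le|F|/\sqrt\Delta$ for all $F$.

Fix $B\subseteq F$ with $|B|>|F|/\sqrt\Delta$. Count the pairs $(u,e)$ with $u\in B\cap e$ and $e\subseteq F\cup O$. Given the variables of an equation, an assignment that uses a vertex outside $O$ satisfies it with probability at most $1/(q-1)$. In the planted case, this follows by exposing the coefficient of that vertex last. The expected count is therefore at most
$$M\cdot\frac{3|B|(2q^{1/3}N)^2}{N(N-1)(N-2)(q-1)}\le\frac{\beta\Delta|B|}2,$$
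since $q$ is large.

Each equation contributes at most $3q^2$ pairs. By Chernoff's bound, the count exceeds $\beta\Delta|B|$ with probability at most $e^{-c_q\sqrt\Delta|F|}$. There are at most $(2qN)^j$ choices of $(B,F)$ with $|F|=j$. A union bound proves the claim.

An edge contained in $F\cup O$ but not in $F'\cup O$ contains a vertex of $F\setminus F'$. Applying (11) at these vertices gives
$$\mathcal E_f(F')\le(1+3C_q)\,\mathcal E_f(F).$$
After $\lceil3/\delta\rceil$ iterations of $F\mapsto F'$, the set is empty. ∎

### 6.2 Proof of Theorem 6

The ambient space is $\mathcal L$, of dimension $d$ between $q^2M/2$ and $q^2M$. To generate a sample, choose $\ell=\lceil3q^{2/3}\rceil$ independent uniform vertices $u_j$, and output
$$P_{\mathcal L}(g_1+\dots+g_\ell)+\sigma g.$$
Here $g_j$ is standard Gaussian on the coordinates $E(u_j)$, and $g$ is standard Gaussian on $\mathcal L$.

Consider the planted case, and let $K=\{f\in\mathcal L:\mathcal E_f(\emptyset)=0\}$. With probability $1-o(1)$, at least $M/3$ edges lie inside $O$. At most $M/6$ constraints involve them. Hence $\dim K\ge M/6\ge\kappa d$. The space $\mathcal S^\star=\mathcal L\cap K^\perp$ therefore satisfies $(1+\kappa)r^\star<d$.

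Call a sample an outlier if some $u_j$ lies in $O$. This has probability at most $\ell/q\le\epsilon/2$. Otherwise the first term of the sample lies in $\mathcal S^\star$. As in Section 4.4, we count $\sigma P_{\mathcal S^\star}g$ as part of the clean point and $\sigma P_Kg$ as noise.

To check the small-ball condition, fix $f\in\mathcal S^\star$. Given the $u_j$, the inner product of $f$ with the clean point is a centered Gaussian with variance
$$\sum_j\|f_{E(u_j)}\|^2+\sigma^2\|f\|^2.$$
The sum has mean at most $3\ell\,\mathcal E_f(\emptyset)/((q-1)N)$. Let $F$ consist of the $\lfloor q^{1/3}N\rfloor$ vertices outside $O$ with the largest $\|f_{E(u)}\|$. By Proposition 6, each $u\in F$ satisfies
$$\|f_{E(u)}\|^2\ge\frac{\mathcal E_f(F)}{qN}\ge\frac{\mathcal E_f(\emptyset)}{C_{q,\delta}\,qN}.$$
With probability at least $1-e^{-3}>0.95$, some $u_j$ lies in $F$. The conditional variance is then at least a constant fraction of the total variance. So Assumption 2 holds with a constant $t_0(q,\delta)$.

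Without the $\sigma$ term, the clean covariance is a rational matrix on $\mathbb R^E$ of polynomial bit length, with range $\mathcal S^\star$. Hence $\gamma^\star_{\min}\ge2^{-\mathrm{poly}(N)}$. We can therefore choose $\sigma=2^{-\mathrm{poly}(N)}$ so that the promised error is $o(1)$.

Run the algorithm within its time bound, and reject unless it returns a proper subspace $\mathcal V$. Take a unit vector $f\in\mathcal L$ orthogonal to $\mathcal V$. Sum the numbers $\|f_{E(u)}\|^2$, omitting the $N$ largest.

In the planted case, a successful run puts $f$ within $o(1)$ of $K$, so this sum is $o(1)$. In the null case $\mathcal E_f(\emptyset)=1$, so Proposition 6 bounds the sum below by $1/C_{q,\delta}$. Thresholding the sum distinguishes the two cases. ∎

## 7 Conclusions

For well-conditioned instances, dimension $(1+\kappa)r^\star$ is attainable in time $\exp((r^\star)^{1-c/\log(1/\kappa)})$. Our low-degree lower bound has the same form, and it becomes linear in $r^\star$ once $\kappa$ is polynomially small. Under sparse LPN, the constant in the first stage of RANSAC+ cannot be brought arbitrarily close to one in polynomial time.

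Three questions remain open. We do not determine the constant multiplying $1/\log(1/\kappa)$. For unbounded condition number, a gap remains between the exponents $1-c\kappa$ and $1-C/\log(1/\kappa)$. We also do not know whether Theorem 3 follows from a worst-case assumption.
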